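# Exact Contraction Rates for a Bayesian Test of the Functional Mean, without Truncation or Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the spike-and-slab test of Berrendero, Coín and Cuevas (2026) for the mean $\mu$ of a Gaussian process with covariance $K$. Its known contraction rate under the null requires a bounded number of well-separated kernel sections, whereas its near-optimal rate under the alternative was obtained for priors of full support. We remove this conflict and make both rates exact. For any prior of full support, $\sqrt n$ times the posterior probability of a false alternative has an explicit limit law, and the posterior probability of a false null has exponent exactly $\|\mu\|_K^2/2$. When $K$ is unknown, both conclusions persist if a ridge of order $p/n$ is added to the empirical covariance at $p$ time points. Without the ridge the test can be inconsistent. For uniformly distributed time points and each Hölder class of covariances, we find the necessary and sufficient condition for consistency on the prior tail of $p$.

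## 1. Introduction

Deciding whether a sample of curves has mean zero is a basic task in functional data analysis. Berrendero, Coín and Cuevas (2026), hereafter BCC, give a Bayesian solution for Gaussian data. They test $H_0:\mu\equiv0$ by modeling the mean under $H_1$ as $\sum_{j\le p}b_jK(t_j,\cdot)$, with a prior on the dimension $p$, the knots $t_j$ and the coefficients $b_j$.

Their main result is a pair of contraction rates. Let $q$ be the smallest dimension charged by the prior. Under $H_0$, the posterior probability of $H_1$ is $O_{\mathbb P}(n^{-q/2})$, provided that $p$ is bounded (*truncation*) and the knots stay a fixed distance apart (*separation*). Under $H_1$, the posterior probability of $H_0$ is $O_{\mathbb P}(e^{-n\gamma})$ for all $\gamma<\|\mu\|_K^2/2$, provided that the prior has full support. Both bounds extend to consistent covariance estimators. As BCC point out, the two sets of assumptions exclude each other, and they reconcile them by accepting a smaller exponent.

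We show that no compromise is needed.

1. For known covariance, we obtain the null limit law under a single integrability condition. It is automatic when $q=1$, and it is necessary when the knots are i.i.d. The same prior can attain the exact exponent under every alternative.
2. For unknown covariance, a ridge of order $p/n$ gives the same limit law and exponent, with no restriction on the tail of $p$.
3. For the unregularized empirical covariance and uniform knots, we determine exactly which priors on $p$ give a consistent test. Truncation is necessary over the class of all continuous processes, and separation is not. For some Hölder processes, a Poisson prior produces superexponential evidence against a true null.

Null consistency of point-null Bayes factors goes back to Dass and Lee (2004), and parametric rates are discussed by Johnson and Rossell (2010). For nonparametric alternatives, Ghosal et al. (2008) and McVinish et al. (2009) work under prior mass and posterior concentration conditions. Limit laws of the kind found here are known in other settings. Aerts et al. (2004) derive them for BIC approximations to posterior probabilities, and Watanabe (2009) and Kariya and Watanabe (2018) treat singular models of fixed dimension. Our limit has the form of the average exponential statistics of Andrews and Ploberger (1994).

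The difficulty here is to control infinitely many nearly singular models at once. We do this with the inequality of Anderson (1955), which compares the whole mixture with its smallest component. The plug-in Bayes factor is not a likelihood ratio and needs separate arguments. There we control the empirical covariance up to an $\ell_1$ correction, in the spirit of Raskutti et al. (2010).

### 1.1 Preliminaries and Notation

Let $\mathcal K_0$ be the class of strictly positive definite covariances of centered Gaussian processes on $[0,1]$ with continuous paths. For $0<h\le1$, let $\mathcal K_h$ consist of those $K\in\mathcal K_0$ for which
$$K(t,t)+K(t',t')-2K(t,t')\le C_K|t-t'|^{2h}$$
for some constant $C_K$. Throughout, $X_1,\dots,X_n$ are i.i.d. $\mathrm{GP}(\mu,K)$, with $K\in\mathcal K_0$, $\mu$ continuous and $n\ge2$. We write $\mathcal H(K)$ for the reproducing kernel Hilbert space, and set $\|\mu\|_K=\infty$ if $\mu\notin\mathcal H(K)$.

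The process $Z=\sqrt n(\bar X_n-\mu)$ has law $\mathrm{GP}(0,K)$ for every $n$. For knots $\tau=(t_1<\dots<t_p)$ and a function $z$, put $z_\tau=(z(t_j))_j$ and $K_\tau=[K(t_i,t_j)]_{i,j}$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the parameter being integrated. "With high probability" means with probability tending to one.

### 1.2 Organization of the Paper

Section 2 recalls the test. Section 3 states the results, and Section 4 comments on their scope. Proofs are collected in Appendix A.

## 2. The Reproducing Kernel Test

### 2.1 Likelihood and Prior Distributions

The null has prior probability $\pi_0\in(0,1)$. Conditionally on $H_1$, the parameter $\theta=(p,\tau,b)$ has a prior $\Pi$ under which $(p,\tau)$ has an arbitrary law and $b\mid p,\tau\sim\mathcal N(0,\eta^2I_p)$, with $\eta>0$ fixed. The knots are called *i.i.d.* if, given $p$, they form an ordered sample from a fixed atomless law, and *uniform* if that law is uniform on $[0,1]$. We set $q=\min\{p:\Pi(p)>0\}$.

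The mean $\mu_\theta=\sum_jb_jK(t_j,\cdot)$ has likelihood ratio
$$L(\theta)=\exp\{nb'\bar X_{n,\tau}-\tfrac n2b'K_\tau b\}.$$
The Bayes factor is $B_n=\int L\,d\Pi$, and the posterior satisfies
$$\Pi_n(H_1)=1-\Pi_n(H_0)=\frac{(1-\pi_0)B_n}{\pi_0+(1-\pi_0)B_n}.$$
Put $a=n\eta^2$. Integrating out $b$ gives $B_n=\int f_{a,\tau}(\sqrt n\bar X_n)\,d\Pi$, where
$$f_{a,\tau}(z)=\det(I+aK_\tau)^{-1/2}\exp\{\tfrac12z_\tau'(K_\tau+a^{-1}I)^{-1}z_\tau\}.\tag{1}$$

### 2.2 Estimation of the Covariance Function

Let $\hat C$ be the empirical covariance, with divisor $m=n-1$. For a fixed $\kappa\ge0$, consider
$$\hat K_\tau=\hat C_\tau+\frac{\kappa p}{n}I_p.\tag{2}$$
Replacing $K_\tau$ by $\hat K_\tau$ defines $\hat L$, $\hat B_n$ and $\hat\Pi_n$, with $\hat\Pi_n(H_1)=1$ if $\hat B_n=\infty$. The case $\kappa=0$ is the empirical plug-in test of BCC. Taking $\kappa>0$ preserves the closed form (1).

## 3. Asymptotic Theory

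### 3.1 Contraction Rates for Known Covariance

Draw $\tau$ from the prior and select $q$ of its knots uniformly at random. Let $\bar\Pi$ be the law of the selected set $\sigma$, and let $\bar B_n$ be the Bayes factor with knot prior $\bar\Pi$. For i.i.d. knots, $\bar\Pi=\Pi(\cdot\mid p=q)$. Define
$$\ell_\sigma(z)=\frac{\exp\{\frac12z_\sigma'K_\sigma^{-1}z_\sigma\}}{\sqrt{\det K_\sigma}},\qquad V(z)=\eta^{-q}\int_{\{p=q\}}\ell_\tau(z)\,d\Pi,\qquad \bar V(z)=\int\ell_\sigma(z)\,d\bar\Pi.$$
The following condition replaces truncation and separation.

**(C1)** $\bar V(Z)<\infty$ almost surely.

**Theorem 1.** *Suppose that $H_0$ is true.*

(i) *For every prior, $\mathbb E[B_n/\bar B_n]\le1$ for all $n$, and $\Pi_n(H_1)=O_{\mathbb P}(n^{-1/2})$.*

(ii) *Under (C1), $0<V(Z)<\infty$ a.s., $n^{q/2}B_n-V(Z)\to0$ in probability, and*
$$n^{q/2}\,\Pi_n(H_1)\xrightarrow{d}\frac{1-\pi_0}{\pi_0}V(Z).\tag{3}$$

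(iii) *For i.i.d. knots, $\Pi_n(H_1)=O_{\mathbb P}(n^{-q/2})$ if and only if (C1) holds.*

(iv) *If $\int(\det K_\sigma)^{-1}d\bar\Pi<\infty$, then $\Pi_n(H_1)=O(n^{-q/2}(\log n)^{1+\varepsilon})$ a.s. for every $\varepsilon>0$.*

For i.i.d. knots, part (i) gives $\Pi(q)\le B_n/\bar B_n=O_{\mathbb P}(1)$. The smallest model therefore determines the rate, whatever the kernel and the tail of $p$.

**Proposition 2.**

(i) *The integral condition in Theorem 1(iv) implies (C1). It holds whenever $q=1$, and also under truncation and separation.*

(ii) *For uniform knots, (C1) holds if $K\in\mathcal K_h$ with $0<h<1$ and $\det K_\sigma\ge c\prod_{j=2}^q(t_j-t_{j-1})^{2h}$ for all $\sigma=(t_1,\dots,t_q)$. This covers the Ornstein–Uhlenbeck kernel for every $q$.*

(iii) *For uniform knots, (C1) fails if $q\ge2$ and $K\in\mathcal K_1$.*

Thus some condition is needed when $q\ge2$: for the squared exponential kernel with uniform knots, the rate $n^{-q/2}$ is false.

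Under the alternative we use a weak form of full support. It holds, for instance, for uniform knots and unbounded $p$.

**(C2)** For any finitely many nonempty open subintervals of $[0,1]$, there is positive prior probability that each contains a knot.

**Theorem 3.** *Under (C2), for every continuous $\mu\not\equiv0$,*
$$n^{-1}\log\Pi_n(H_0)\longrightarrow-\tfrac12\|\mu\|_K^2\in[-\infty,0)\quad\text{a.s.}\tag{4}$$
*If $\mu\in\mathcal H(K)$, the bound $O_{\mathbb P}(e^{-n\gamma})$ fails at the endpoint $\gamma=\frac12\|\mu\|_K^2$.*

The proof of (4) follows the classical Kullback–Leibler argument (Schwartz, 1965; Walker et al., 2004). The point is that (C2) is compatible with (C1).

### 3.2 Contraction Rates for Plug-in Covariance

**Theorem 4.** *Suppose that either $\kappa>0$, or $\kappa=0$ and $p$ is bounded under the prior.*

(i) *Under $H_0$, $\hat B_n\le(1+o_{\mathbb P}(1))B_n$. If $\kappa=0$ or (C1) holds, then $\hat B_n/B_n\to1$ in probability. In particular, under (C1) the limit (3) holds for $\hat\Pi_n$.*

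(ii) *Under (C2), the limit (4) holds in probability for $\hat\Pi_n$, for every continuous $\mu\not\equiv0$.*

Combining the results so far gives the main conclusion.

**Corollary 5.** *Take any prior satisfying (C2) and $\Pi(p=1)>0$, for example any prior of full support, and take any $\kappa>0$. For every $K\in\mathcal K_0$,*
$$\sqrt n\,\hat\Pi_n(H_1)\xrightarrow{d}\frac{(1-\pi_0)\Pi(p=1)}{\pi_0\,\eta}\int_0^1\frac{e^{Z(t)^2/(2K(t,t))}}{\sqrt{K(t,t)}}\,\Pi(dt\mid p=1)\quad\text{if }\mu\equiv0,$$
*and $n^{-1}\log\hat\Pi_n(H_0)\to-\frac12\|\mu\|_K^2$ in probability otherwise. The same is true of $\Pi_n$.*

**Remark 6.** Under truncation and separation, (3) holds for every symmetric estimator that is uniformly consistent on compact sets of knots, which is the class considered by BCC. Indeed, the matrices $K_\tau$ are then uniformly invertible. The plug-in version of (1) therefore equals $a^{-p/2}\ell_\tau(Z)(1+o_{\mathbb P}(1))$ uniformly in $\tau$.

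### 3.3 On Optimality of the Conditions

The next result says exactly when the ridge can be omitted.

**Theorem 7.** *Let $\kappa=0$, let the knots be uniform, and fix $h\in[0,1]$. Under $H_0$, the following are equivalent:*

(a) *$\hat\Pi_n(H_1)\to0$ in probability for every $K\in\mathcal K_h$;*

(b) *$\hat B_n/B_n\to1$ in probability for every $K\in\mathcal K_h$;*

(c) *the prior on $p$ satisfies the condition in the table.*

| Regularity | Condition |
|---|---|
| $h=0$ | $p$ is bounded |
| $0<h\le1/2$ | $\sum_p\Pi(p)\exp(\lambda p^{2-2h})<\infty$ for every $\lambda>0$ |
| $1/2<h\le1$ | $\sum_p\Pi(p)\exp(\lambda p)<\infty$ for some $\lambda>0$ |

*The implications (c) ⇒ (b) ⇒ (a) hold for every prior on the knots.*

**Remark 8.** A Poisson prior on $p-1$ satisfies (c) exactly when $h\ge1/2$, and a geometric prior exactly when $h>1/2$. For either prior and $K(t,t')=\exp(-|t-t'|^{2h})$ with $0<h<1/2$, the proof shows that $\log\hat B_n\ge cn^{2-2h}$ with high probability, although $H_0$ is true.

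## 4. Discussion

Truncation plays no role when the covariance is known. When it is estimated, large models can find directions in which the empirical variance nearly vanishes and the sample mean does not. Theorem 7 measures how strongly the prior must penalize these models, and the ridge (2) supplies a sufficient penalty for all continuous Gaussian processes.

Our results concern fully observed Gaussian curves. On a fixed grid, $p$ is automatically bounded. The classification in Theorem 7 is specific to the empirical covariance, and we have not determined its analogue for the OAS shrinkage estimator used in the experiments of BCC.

## Appendix A. Proofs

Besides standard facts on Gaussian processes, we use three published results.

* **Anderson's inequality** (Anderson, 1955; Bogachev, 1998, §2.8). If $G$ is a centered Gaussian element of a separable Banach space and $A$ is closed, convex and symmetric, then $\mathbb P(G+x\in A)\le\mathbb P(G\in A)$ for all $x$.
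* **Matrix deviation** (Liaw et al., 2016, Theorem 1.1; the Gaussian case follows from Schechtman, 2006). Let $\Gamma$ be an $m\times d$ standard Gaussian matrix, $g\sim\mathcal N(0,I_d)$, and $T\subset\mathbb R^d$ bounded. With an absolute constant $C$,
$$\mathbb E\sup_{x\in T}\big|\|\Gamma x\|-\sqrt m\|x\|\big|\le C\,\mathbb E\sup_{x\in T}|g'x|.$$
* **Entropy of convex hulls** (Carl, 1997). If a subset of a Hilbert space has $\varepsilon$-covering numbers $O(\varepsilon^{-1/h})$, then its convex hull has log covering numbers $O(\varepsilon^{-2/(1+2h)})$.

### A.1 Contraction Rates for Known Covariance

**Lemma 9.** *Let $a\ge a'>0$ and $\sigma\subseteq\tau$. For every closed convex symmetric $A\subset C[0,1]$,*
$$\mathbb E[f_{a,\tau}(Z);Z\in A]\le\mathbb E[f_{a',\sigma}(Z);Z\in A].\tag{5}$$
*If $F$ and $\bar F$ are the averages of $f_{a,\tau}$ and $f_{a',\sigma}$ over any distribution of pairs $\sigma\subseteq\tau$, then $\mathbb E[F(Z)/\bar F(Z)]\le1$.*

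*Proof.* Let $G_{a,\tau}=\sqrt a\sum_jg_jK(t_j,\cdot)$, with $g_j$ i.i.d. standard normal and independent of $Z$. By the Cameron–Martin formula, the left side of (5) is $\mathbb P(Z+G_{a,\tau}\in A)$. In law, $G_{a,\tau}$ is the sum of $G_{a',\sigma}$ and an independent term. Conditioning on that term and applying Anderson's inequality gives (5).

The function $\bar F$ is positive, even and convex, and it is lower semicontinuous by Fatou's lemma. It has mean one, so it is a.s. finite. Apply (5) to $A=\{\bar F\le1/y\}$, average over the pairs, and integrate over $y>0$. The result is $\mathbb E[F/\bar F]\le\mathbb E[\bar F/\bar F]=1$. ∎

We also record two identities. If $\sigma$ has $k$ knots and $U\subset\mathbb R^k$ is Borel, then
$$a^{k/2}f_{a,\sigma}\uparrow\ell_\sigma\ \text{ as }a\uparrow\infty,\qquad \mathbb E[\ell_\sigma(Z);Z_\sigma\in U]=\frac{\operatorname{vol}(U)}{(2\pi)^{k/2}\det K_\sigma}.\tag{6}$$

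#### A.1.1 Proof of Theorem 1

(i) The first claim is Lemma 9. Applying the lemma with $\sigma=(t_1)$ gives $B_n\le O_{\mathbb P}(1)\,a^{-1/2}\sup_t\ell_t(Z)$. The supremum is finite because $\min_tK(t,t)>0$.

(ii) Under (C1), $V(Z)$ is finite since $V\le\eta^{-q}\bar V$. The law of $Z$ does not depend on $n$, so we may fix one copy of it and let $a\to\infty$. By (6) and monotone convergence, the contribution of $\{p=q\}$ to $n^{q/2}B_n$ increases to $V(Z)$.

For the other dimensions, consider the closed convex symmetric set
$$A=\{z:\|z\|_\infty\le M,\ \bar V(z)\le M\},$$
and put $g_a(\tau)=a^{q/2}\mathbb E[f_{a,\tau}(Z);Z\in A]$. If $p>q$, then $g_a(\tau)\le a^{(q-p)/2}\sup_A\ell_\tau\to0$. By (5) and (6),
$$g_a(\tau)\le\binom pq^{-1}\sum_{\sigma\subseteq\tau,\ |\sigma|=q}\mathbb E[\ell_\sigma(Z);Z\in A].$$
The right side does not depend on $a$, and its prior integral is $\mathbb E[\bar V(Z);Z\in A]\le M$. Dominated convergence gives $\int_{\{p>q\}}g_a\,d\Pi\to0$.

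By (C1), $\mathbb P(Z\in A)\to1$ as $M\to\infty$. Markov's inequality now shows that $\{p>q\}$ contributes $o_{\mathbb P}(n^{-q/2})$ to $B_n$, which proves (ii).

(iii) Sufficiency is (ii). Conversely, the stated rate makes $n^{q/2}B_n$ tight, so the monotone limit $V(Z)$ is a.s. finite. For i.i.d. knots, $V=\Pi(q)\eta^{-q}\bar V$.

(iv) By (5) and (6), $\mathbb E[B_n;\|Z\|_\infty\le M]\le CM^qn^{-q/2}$. The sequence $B_n$ is a nonnegative martingale. Its maximal inequality, applied conditionally on the first $n$ observations, and the Gaussian tail of $\|Z\|_\infty$ give
$$\mathbb P\Big(\sup_{k\ge n}B_k>y\Big)\le Ce^{-cM^2}+CM^qn^{-q/2}/y.$$
Take $n=2^j$, $M=\log j$ and $y=n^{-q/2}j^{1+\varepsilon}$. The bounds are summable in $j$, and the Borel–Cantelli lemma applies. ∎

#### A.1.2 Proof of Proposition 2

(i) By (6), $\mathbb E[\bar V(Z);\|Z\|_\infty\le M]\le CM^q\int(\det K_\sigma)^{-1}d\bar\Pi$ for every $M$. In both special cases, $\det K_\sigma$ is bounded below by compactness.

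(ii) Write $\Delta_j=t_j-t_{j-1}$ and choose $\max(0,2h-1)<\alpha<h$. By Kolmogorov's criterion, $Z$ is a.s. $\alpha$-Hölder. If $A$ is a ball of the $\alpha$-Hölder norm, then (6) gives $\mathbb E[\ell_\sigma(Z);Z\in A]\le C\prod_{j\ge2}\Delta_j^{\alpha-2h}$, which is integrable in $\sigma$. For the kernel $\varsigma^2e^{-|t-t'|/l}$, we have $\det K_\sigma=\varsigma^{2q}\prod_{j\ge2}(1-e^{-2\Delta_j/l})$, so $h=1/2$ works.

(iii) Writing the determinant as a product of conditional variances gives $\det K_\sigma\le C\Delta_2^2$. Hence $\ell_\sigma\ge c/\Delta_2$, whose integral diverges. ∎

#### A.1.3 Proof of Theorem 3

Put $r=\|\mu\|_K$ and $R(\tau)=\mu_\tau'K_\tau^{-1}\mu_\tau$. Then $R(\tau)$ is the squared norm of the functional $\mu_\theta\mapsto b'\mu_\tau$ on the span of the kernel sections at $\tau$. It is continuous in $\tau$ and increases when knots are added. By the Riesz theorem, $\sup_\tau R(\tau)=r^2$, also when $r=\infty$. Hence (C2) gives $\Pi(R>y)>0$ for every $y<r^2$.

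Almost surely, $\bar X_n\to\mu$ and $\hat C\to K$ uniformly, by the strong law in Banach spaces. On this event, $n^{-1}\log f_{a,\tau}(\sqrt n\bar X_n)\to R(\tau)/2$ for every $\tau$, and the same holds for the plug-in version. Fatou's lemma gives $e^{-ny/2}B_n\to\infty$ and $e^{-ny/2}\hat B_n\to\infty$. Thus
$$\liminf_n n^{-1}\log\min(B_n,\hat B_n)\ge r^2/2\quad\text{a.s.}\tag{7}$$

If $r<\infty$, let $\Lambda_n$ be the likelihood ratio of $\mu$ against $0$. Then $\log\Lambda_n$ is a sum of $n$ i.i.d. $\mathcal N(r^2/2,r^2)$ variables. The ratio $B_n/\Lambda_n$ is a nonnegative martingale with mean one, so it is a.s. bounded. This proves (4). It also shows that $B_n\le ne^{nr^2/2-r\sqrt n}$ with probability bounded away from zero for large $n$, which excludes the endpoint. ∎

### A.2 Contraction Rates for Plug-in Covariance

By Helmert's transformation, $\hat C(t,t')=m^{-1}\sum_{i\le m}Y_i(t)Y_i(t')$, where $Z,Y_1,\dots,Y_m$ are i.i.d. $\mathrm{GP}(0,K)$. For $\theta$ with $b\ne0$, write
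$$W=b'Z_\tau,\qquad s^2=b'K_\tau b,\qquad \hat s^2=b'\hat C_\tau b,\qquad v=\|b\|_1.$$
Note that $v^2\le p\|b\|^2$. From now on, $\hat L$ denotes the plug-in likelihood with $\kappa=0$. The ridge is absorbed into the prior:
$$\hat B_n=\int\hat L\,d\nu,\qquad d\nu=e^{-\kappa p\|b\|^2/2}\,d\Pi.$$

**Lemma 10.** *Consider either of the envelopes*

(a) *$w=\delta v+Ms$, with $K\in\mathcal K_0$ and $\delta>0$ fixed;*

(b) *$w=Mv^\beta s^{1-\beta}$, with $K\in\mathcal K_h$, $h>0$ and $\beta=1/(1+2h)$.*

*For each $\varepsilon>0$ there is an $M$ such that, for all $n$, the event*
$$E_n=\{|W|\le w\text{ and }\sqrt n\,|\hat s-s|\le w\text{ for all }\theta\}$$
*has probability at least $1-\varepsilon$.*

*Proof.* Apply the matrix deviation inequality to finite subsets of $\{\mu_\theta/w\}\subset\mathcal H(K)$. Monotone convergence and continuity in $\theta$ give
$$\mathbb E\sup_\theta\sqrt n\,|\hat s-s|/w\le C\,\mathbb E\sup_\theta|W|/w.$$
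By Markov's inequality, it suffices to show that the last expectation tends to zero as $M\to\infty$.

(a) Expand $Z=\sum_j\xi_je_j$ in an orthonormal basis of $\mathcal H(K)$. The remainder $Z^{>k}$ satisfies $\mathbb E\|Z^{>k}\|_\infty\to0$, and
$$|W|\le\|(\xi_1,\dots,\xi_k)\|\,s+\|Z^{>k}\|_\infty v.$$
The expectation is therefore at most $\sqrt k/M+\mathbb E\|Z^{>k}\|_\infty/\delta$. Choose $k$ and then $M$.

(b) The set $\{\mu_\theta:v\le1\}$ lies in the convex hull of $\{\pm K(t,\cdot)\}$. By Carl's theorem, its log covering numbers at scale $u$ are $O(u^{-2\beta})$. Let $U_j=\sup\{|W|:v\le1,\ s\le2^{-j}\}$ for $j\ge j_0$, where $4^{-j_0}\ge\|K\|_\infty$. Dudley's entropy bound gives $\mathbb EU_j\le C2^{-j(1-\beta)}$, and the Gaussian Poincaré inequality gives $\operatorname{Var}U_j\le4^{-j}$. By homogeneity,
$$\mathbb E\sup_\theta\frac{|W|}{v^\beta s^{1-\beta}}\le2\,\mathbb E\sup_{j\ge j_0}2^{j(1-\beta)}U_j\le C+2\sum_{j\ge j_0}2^{-j\beta}<\infty.\qquad∎$$

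Under $H_0$, we have $\log L=\sqrt nW-ns^2/2$ and $\log\hat L=\sqrt nW-n\hat s^2/2$. The variable $m\hat s^2/s^2$ is $\chi_m^2$ and independent of $Z$. Using $y-y^2/2\le\log(1+y)\le y$, we get for $k=1,2$
$$1\le\mathbb E[(\hat L/L)^k\mid Z]=e^{kns^2/2}(1+kns^2/m)^{-m/2}\le e^{k^2ns^4/2}.\tag{8}$$
Keeping only $p=q$ in (1) gives the deterministic bound
$$B_n\ge cn^{-q/2}.\tag{9}$$
For $0<\rho<1$ and either envelope, define the nonrandom set
$$\Theta_n=\{\theta:\sqrt n\,s^2>\rho,\ \ \sqrt n\min(s,s^2)<8w\}.$$
The next lemma shows that the plug-in error is small outside $\Theta_n$.

**Lemma 11.** *Under $H_0$, there are variables $D_n\ge0$ with $\mathbb ED_n\le3\rho$ such that, on $E_n$,*
$$\int_{\Theta_n^c}|\hat L-L|\,d\nu\le(D_n+o(1))B_n.$$

*Proof.* If $\sqrt ns^2\le\rho$, then (8) gives $\mathbb E[(\hat L/L-1)^2\mid Z]\le e^{2\rho^2}-1\le9\rho^2$. The integral over this region, divided by $B_n$, is the required $D_n$.

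On the rest of $\Theta_n^c$, the event $E_n$ implies $\sqrt nW\le ns^2/8$ and $\hat s\ge7s/8$. Both likelihoods are then at most $e^{-ns^2/4}\le e^{-\rho\sqrt n/4}$, which is $o(B_n)$ by (9). ∎

#### A.2.1 Proof of Theorem 4

There is a $\lambda>0$ such that
$$\int e^{\lambda v^2}d\nu<\infty\qquad\text{and, under }H_0,\qquad J_n:=\int Le^{\lambda v^2}d\nu=O_{\mathbb P}(B_n).\tag{10}$$
If $\kappa>0$, take $\lambda=\kappa/2$, so that $e^{\lambda v^2}\nu\le\Pi$. If $\kappa=0$ and $p\le P$, take $\lambda=1/(4P\eta^2)$. Then $e^{\lambda v^2}\nu$ is at most $2^{P/2}$ times the prior with slab variance $2\eta^2$, and Lemma 9 with $\sigma=\tau$ gives (10).

(i) Use envelope (a) with $256\delta^2\le\lambda$. On $\Theta_n$ we have $\sqrt n\min(1,s)\ge\sqrt\rho\,n^{1/4}$. Hence, for large $n$ and all $\theta\in\Theta_n$,
$$16Ms\le\sqrt n\min(s,s^2)\le16\delta v,\qquad v\ge\rho/(16\delta).$$

If $s\le1$, then $ns^4/2\le128\delta^2v^2\le\lambda v^2/2$. By (8),
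$$\mathbb E\Big[\int_{\Theta_n\cap\{s\le1\}}(\hat L+L)\,d\nu\ \Big|\ Z\Big]\le2e^{-\lambda\rho^2/(512\delta^2)}J_n.\tag{11}$$

If $s>1$, then $\sqrt n\le16\delta v$ and $w\le2\delta v$. On $E_n$, both log-likelihoods are at most $\sqrt nw\le32\delta^2v^2\le\lambda v^2/2$. This region contributes at most $2e^{-\lambda n/(512\delta^2)}\int e^{\lambda v^2}d\nu=o(B_n)$.

Now choose $\rho$ small in Lemma 11, then $\delta$ small in (11), then $M$ large in Lemma 10, and let $n\to\infty$. Markov's inequality and (10) give
$$\hat B_n=\int L\,d\nu+o_{\mathbb P}(B_n).$$
The integral is at most $B_n$, with equality if $\kappa=0$. Its part with $p=q$, multiplied by $n^{q/2}$, is the expression defining $V(Z)$ with $K_\tau$ replaced by $K_\tau+n^{-1}(\eta^{-2}+\kappa q)I$. For fixed $Z$, this increases to $V(Z)$. Together with Theorem 1(ii), this proves (i).

(ii) By (7), only the upper bound on $\hat B_n$ for $r=\|\mu\|_K<\infty$ remains. Use envelope (a). On $E_n$ we have $\hat s^2\ge s^2-2sw/\sqrt n$. Since $b'\mu_\tau\le rs$,
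$$\log\hat L\le n(rs-s^2/2)+\sqrt n\,w(1+s)\le\lambda v^2+n\{rs-s^2/2+\zeta(1+s)^2\},$$
where $\zeta=\delta^2/(4\lambda)+M/\sqrt n$. The supremum over $s$ of the term in braces tends to $r^2/2$ as $\zeta\to0$. Integrate using (10), and recall that $\delta$ and $\varepsilon$ are arbitrary. ∎

### A.3 On Optimality of the Conditions

In Theorem 7, (b) implies (a) by Theorem 1(i). We prove that (c) implies (b), and then that (a) fails whenever (c) does.

#### A.3.1 Proof of Theorem 7: Sufficiency

The case $h=0$ is contained in Theorem 4. Let $h>0$, fix $\rho$, and use envelope (b). By Lemma 11 and (9), it suffices to show that $\int_{\Theta_n}(\hat L+L)\,d\Pi$ is $o_{\mathbb P}(n^{-q/2})$ on $E_n$.

*Step 1: the set $\Theta_n$ has small prior mass.* Let $\theta\in\Theta_n$, and note that $(1-\beta)/\beta=2h$. If $s\le1$, then $\sqrt ns^{1+\beta}<8Mv^\beta$ and $s>\sqrt\rho\,n^{-1/4}$. Together with (8), these give
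$$v\ge cn^{h/2},\qquad \mathbb E\hat L\le e^{ns^4/2}\le e^{Cv^{2\beta}}.\tag{12}$$
If $s>1$, then $\sqrt ns^\beta<8Mv^\beta$, so $s\le Cvn^{-1/2-h}$. Hence
$$v\ge cn^{1/2+h},\qquad \log\hat L\le\sqrt nw\le Cvn^{1/2-h}\quad\text{on }E_n.\tag{13}$$

With $g$ standard normal, $\int e^{\lambda v}d\Pi=\sum_p\Pi(p)(\mathbb Ee^{\lambda\eta|g|})^p$. By (c), this is finite for some $\lambda>0$, and for every $\lambda$ if $h\le1/2$. Therefore
$$\mathbb E\int_{\Theta_n}L\,d\Pi=\Pi(\Theta_n)\le Ce^{-cn^{h/2}}.\tag{14}$$

*Step 2: the case $h\ge1/2$.* By (12) and (13), $\mathbb E[\hat L;E_n]\le e^{\lambda v/2}$ on $\Theta_n$ for large $n$, with a $\lambda$ such that $\int e^{\lambda v}d\Pi<\infty$. For $h=1/2$, take $\lambda$ large. For $h>1/2$, any $\lambda>0$ works, because $2\beta<1$ and $n^{1/2-h}\to0$. It follows that $\mathbb E[\int_{\Theta_n}\hat L\,d\Pi;E_n]\le Ce^{-cn^{h/2}}$, as required.

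*Step 3: the case $h<1/2$.* We claim that on $E_n$, outside an event of vanishing probability,
$$\log\hat L\le Cp^{2-2h}+\frac{\|b\|^2}{8\eta^2}+(\log n)^C\qquad\text{for all }\theta\in\Theta_n.\tag{15}$$
Given the claim, the Cauchy–Schwarz inequality yields
$$\int_{\Theta_n}\hat L\,d\Pi\le e^{(\log n)^C}\,\Pi(\Theta_n)^{1/2}\Big(\sum_p\Pi(p)2^{p/2}e^{2Cp^{2-2h}}\Big)^{1/2},$$
and (14) finishes the proof.

To prove (15), take a grid with mesh at most $n^{-6/h}$ and at most $n^{7/h}$ points. For a set $S$ of $k\le n/2$ grid points, Hotelling's statistic $T_S^2=Z_S'\hat C_S^{-1}Z_S$ has the law of $m\chi_k^2/\chi^2_{n-k}$. For $A>0$, Chernoff's bounds give
$$\mathbb P(\chi_k^2>Ak\log n)\le2^{k/2}n^{-Ak/4},\qquad \mathbb P\big(\chi^2_{n-k}<(n-k)e^{-1}n^{-Ak/n}\big)\le n^{-Ak/4}.$$
There are at most $n^{7k/h}$ such sets. So for a large $A=A(h)$, with high probability all of them satisfy
$$T_S^2\le2eAk\,n^{Ak/n}\log n.$$
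Fix $0<\alpha<1/2$ with $2A\alpha<1-2h$. For $p\le\alpha n$ we have $n^{p/n}\le ep^{2\alpha}$, as one sees by treating $p\le\sqrt n$ and $p>\sqrt n$ separately. Thus, for $k\le p\le\alpha n$, Young's inequality gives
$$T_S^2\le Cp^{1+2A\alpha}\log n\le p^{2-2h}+(\log n)^C.$$

Let $p\le\alpha n$. Round the knots of $\theta$ to the grid, and denote the resulting set and quantities by $S$, $W_\circ$ and $\hat s_\circ$. The $h/2$-Hölder constants of $Z$ and the $Y_i$ have a finite second moment. With high probability, that of $Z$ and the root mean square of those of the $Y_i$ are at most $n$. Then $|W-W_\circ|$ and $|\hat s-\hat s_\circ|$ are at most $vn^{-2}$, for all $\theta$ simultaneously. Since $W_\circ\le T_S\hat s_\circ$,
$$\log\hat L\le\sqrt n\,T_S\hat s_\circ-\tfrac n4\hat s_\circ^2+vn^{-3/2}+\tfrac12v^2n^{-3}\le T_S^2+\tfrac12+\|b\|^2n^{-2}.$$
This proves (15) for $p\le\alpha n$.

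Let $p>\alpha n$. If $s\le1$, then $\sqrt nw\le M\sqrt nv^\beta=M(vn^{1/2-h})^\beta n^{1-\beta}$. Combining this with (13), we obtain for every $\theta\in\Theta_n$
$$\log\hat L\le C(n+vn^{1/2-h})\le Cn+Cpn^{1-2h}+\|b\|^2/(8\eta^2).$$
Since $n<p/\alpha$, (15) follows. ∎

#### A.3.2 Proof of Theorem 7: Necessity

Write the plug-in version of (1) as $\hat f_\tau=\det(I+a\hat C_\tau)^{-1/2}e^{Q_\tau/2}$. By the Cauchy–Schwarz inequality,
$$Q_\tau\ge\frac{(y'Z_\tau)^2}{y'\hat C_\tau y+\|y\|^2/a}\qquad\text{for all }y\ne0.\tag{16}$$
Let $\sigma\subseteq\tau$, and let $P_\sigma$ be the orthogonal projection onto $\ker\hat C_\sigma$. Taking $y=P_\sigma Z_\sigma$, padded with zeros, gives
$$Q_\tau\ge a\|P_\sigma Z_\sigma\|^2.\tag{17}$$

**The case $h>1/2$.** Suppose that $p$ has no exponential moment. Fix $n$ and any $K\in\mathcal K_h$. By strict positive definiteness, $Z,Y_1,\dots,Y_m$ are a.s. linearly independent in $L^2[0,1]$. Condition on these paths.

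Their Gram matrix at $p$ uniform knots, divided by $p$, converges in probability to their positive definite $L^2$ Gram matrix. Now $\|P_\tau Z_\tau\|$ is the distance from $Z_\tau$ to the span of the $Y_{i,\tau}$. Hence, for all large $p$, we have $\|P_\tau Z_\tau\|^2\ge cp$ with conditional prior probability at least $1/2$. Here and in the next display, constants may depend on $n$ and the paths. Since $\hat C_\tau$ has rank at most $m$,
$$\hat B_n\ge\tfrac12\sum_{p\ge p_0}\Pi(p)(1+Cp)^{-m/2}e^{cp}=\infty\quad\text{a.s.}$$

**The case $0<h\le1/2$.** If (c) fails, there is a $\lambda>0$ such that $\Pi(p)\ge\exp(-\lambda p^{2-2h})$ for infinitely many $p$. Let $p\to\infty$ through these values, and set
$$K(t,t')=\varsigma^2e^{-|t-t'|^{2h}}\in\mathcal K_h,\qquad n=\lfloor p/8\rfloor,\qquad x=\eta^2\varsigma^2p^{1-2h}.$$
For the moment, probabilities refer jointly to the data and to $p$ uniform knots.

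The spectral density of $e^{-|t|^{2h}}$ is a symmetric stable density, so it is at least $c(1+|\omega|)^{-1-2h}$. The spectral density of $p^{-2h}(1-p|t|)_+$ is at most
$$Cp^{-1-2h}\min(1,p^2/\omega^2)\le C(1+|\omega|)^{-1-2h}.$$
By Bochner's theorem, $K_\sigma\succeq c\varsigma^2p^{-2h}I$ whenever the points of $\sigma$ are at least $1/p$ apart.

Divide $[0,1]$ into $p$ equal cells. The number of occupied odd-numbered cells has mean at least $0.31p$ and variance at most $p$. With high probability, $\tau$ therefore contains a $1/p$-separated set $\sigma$ with $|\sigma|\ge p/4$. Given $\tau$, the projection $P_\sigma$ has rank at least $p/8$ and is independent of $Z$. So $\|P_\sigma Z_\sigma\|^2$ stochastically dominates $c\varsigma^2p^{-2h}\chi^2_{\lceil p/8\rceil}$. By (17), $Q_\tau\ge c_hpx$ with high probability, where $c_h>0$ depends only on $h$.

To bound the determinant, let $Dz=(z_1,z_2-z_1,\dots,z_p-z_{p-1})'$. Then $\det D=1$, $\operatorname{tr}(DD')\le2p$, and by concavity $\operatorname{tr}(DK_\tau D')\le3\varsigma^2p^{1-2h}$. By Chebyshev's inequality, $\operatorname{tr}(D\hat C_\tau D')$ exceeds twice its mean with probability at most $2/m$. Outside this event, the arithmetic–geometric mean inequality gives
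$$\det(I+a\hat C_\tau)=\det(DD'+aD\hat C_\tau D')\le(2+x)^p.$$

By Fubini's theorem, with high probability over the data, both bounds hold on a set of knots of conditional prior probability at least $1/2$. Then
$$\hat B_n\ge\tfrac12\Pi(p)\exp\{\tfrac p2[c_hx-\log(2+x)]\}.\tag{18}$$
Since $x\ge\eta^2\varsigma^2$, a large fixed $\varsigma$ makes the exponent at least $2\lambda p^{2-2h}$. Thus $\hat B_n\to\infty$ in probability along a subsequence.

The bound (18) holds for any sequence $p\to\infty$. If $h<1/2$, then $x\to\infty$ for every $\varsigma$, and taking $p=8n$ proves the last claim of Remark 8.

**The case $h=0$.** Suppose that $p$ is unbounded. Choose increasing $p_k\ge2$ in its support with $\sum_kp_k^{-1/8}<\infty$. Choose integers $n_k$ such that
$$n_{k+1}>2n_k,\qquad n_k\ge p_k^4,\qquad n_k\ge-\log\Pi(p_k).$$
We drop the index $k$ where possible, and put $l=n/\sqrt p$, $\varsigma^2=p^{1/4}/n$ and $N=\lceil e^{2l}\rceil$.

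*The process.* Divide $[1/n,2/n]$ into $p$ consecutive groups of $N$ equal cells. For each cell $I$, take a continuous $\phi_I$ with values in $[0,1]$ that vanishes outside $I$ and equals one on its middle half. Let $G$ be a centered Gaussian process with squared exponential covariance, and define
$$X=G+\sum_k\varsigma_k\sum_{I\subset[1/n_k,2/n_k]}\xi_I\phi_I,$$
with i.i.d. standard normal $\xi_I$ independent of $G$. The $k$th block has expected supremum norm at most $C\varsigma\sqrt l=Cp_k^{-1/8}$, so $X$ has continuous paths. Its covariance is strictly positive definite because that of $G$ is.

Represent $Z$ and the $Y_i$ in this form. Let $\xi_I$ be the coefficient of cell $I$ in $Z$, and let $u_I\in\mathbb R^m$ collect its coefficients in $Y_1,\dots,Y_m$.

*The knots.* Put $d=2\lfloor p/2\rfloor$ and $y_j=(-1)^j$ for $j\le d$, with $y_p=0$ if $p$ is odd. Starting from $S_0=0\in\mathbb R^m$, we select a cell $I_j$ in group $j$, for $j=1,\dots,d$, and set $S_j=S_{j-1}+y_ju_{I_j}$. Let $e$ be the unit vector in the direction of $S_{j-1}$, or a fixed unit vector if $S_{j-1}=0$. We take the first cell satisfying
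$$y_j\xi_I\ge\sqrt l,\qquad y_j\,e'u_I\le-\sqrt l,\qquad\|u_I\|^2\le3n.$$
For large $k$, these conditions hold if $y_j\xi_I$ and $-y_je'u_I$ lie in $[\sqrt l,\sqrt l+1]$ and the component of $u_I$ orthogonal to $e$ has squared norm at most $2n$. Given the earlier groups, the cells therefore qualify independently, each with probability at least $c\exp\{-(\sqrt l+1)^2\}\ge\exp(-3l/2)$. All selections succeed with probability at least $1-p\exp\{-\exp(l/2)\}\to1$. If $p$ is odd, choose $I_p$ arbitrarily in the last group.

The selections give
$$\|S_j\|^2\le\|S_{j-1}\|^2-2\sqrt l\,\|S_{j-1}\|+3n.$$
The norm cannot increase when $\|S_{j-1}\|\ge3n/(2\sqrt l)$. By induction, $\|S_d\|^2\le9n^2/(4l)+3n\le6n\sqrt p$.

*The Bayes factor.* Consider all $\tau$ with each $t_j$ in the middle half of $I_j$. Since $\sum_jy_j=0$, we have $|y'G_\tau|\le(p/n)\operatorname{Lip}(G)$, and the Lipschitz constant of $G$ has a finite second moment. With high probability, uniformly over these $\tau$,
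$$y'Z_\tau\ge d\varsigma\sqrt l-O_{\mathbb P}(p/n)\ge\tfrac12p^{7/8},$$
$$y'\hat C_\tau y\le2\varsigma^2\|S_d\|^2/m+O_{\mathbb P}(p^2/n^2)\le p/n.$$
By (16), $Q_\tau\ge cnp^{3/4}$. Moreover, $\log\det(I+a\hat C_\tau)\le p\log(1+a\|\hat C\|_\infty)=O_{\mathbb P}(p\log n)$. For large $k$, these knots have prior mass at least $\Pi(p)(2npN)^{-p}\ge\exp(-n-3n\sqrt p)$. Consequently,
$$\log\hat B_n\ge cnp^{3/4}-3n\sqrt p-n-O_{\mathbb P}(p\log n)\longrightarrow\infty$$
in probability along $n=n_k$, and (a) fails. ∎
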